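# The Gain Required for Efficient Online Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online LQ controller of Cohen et al. (2018) competes with $(\kappa,\gamma)$-strongly stable policies, whose gain is at most $\kappa$. The bound on its own gain is $\kappa^2\sqrt{2d/\gamma}$, even for isotropic noise. We show that, apart from the dimension, this loss is unavoidable. Let $G=\kappa^2\sqrt{\omega/\gamma}$, where $\omega$ is the condition number of the noise covariance. Gain $G$ suffices to obtain $O(\sqrt T)$ regret efficiently. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time state-feedback learner with gain $cG$ has regret $\mathrm{poly}\cdot T^{1-\alpha}$ for any $\alpha>0$, where $c$ is an absolute constant. This holds even when the costs are constant and known. We also determine, up to a constant factor, how well a strongly stable policy can be computed: one SDP gives the parameter $(\kappa^2+1)/2$, and $c\kappa^2$ is NP-hard.

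## 1 Introduction

In linear-quadratic (LQ) control, a noisy linear system must be steered so that a quadratic cost stays small. Cohen, Hassidim, Koren, Lazic, Mansour and Talwar (2018) studied an online version in which the dynamics are known and an adversary changes the cost in every round. Their benchmark, now a standard one, is the class of $(\kappa,\gamma)$-strongly stable policies $u=Kx$. Here $\kappa$ bounds the gain $\|K\|$ and the size of transients, and $\gamma$ is the rate at which transients decay.

This class is not convex, so their algorithm works with a semidefinite relaxation. The policies it plays are again strongly stable, but with worse parameters. For isotropic noise in dimension $d$, the bound on their gain is $\kappa^2\sqrt{2d/\gamma}$ instead of $\kappa$. The gain determines how strongly a controller reacts to an error in measuring the state, so it matters whether a better algorithm could avoid this loss.

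We answer this question up to an absolute constant. Let $\omega$ bound the condition number of the noise covariance, and put
$$G=\kappa^2\sqrt{\omega/\gamma}.$$
A small change to the relaxation gives gain $G$ and $O(\sqrt T)$ regret (Theorem 3.1). Our main result is a matching lower bound: unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner with gain $cG$ has regret $\mathrm{poly}\cdot T^{1-\alpha}$ (Theorem 5.1). It holds for every fixed $\kappa\ge\kappa_0$, $\gamma\le1/2$ and $\omega\ge1$. The learner may randomize, change its feedback matrix arbitrarily fast, and use matrices that are not stabilizing. With unlimited computation, gain $\kappa$ is enough.

The squaring of $\kappa$ appears even without costs. If a $(\kappa,\gamma)$-strongly stable policy exists, one SDP finds a $((\kappa^2+1)/2,\gamma)$-strongly stable policy (Theorem 3.3). Finding any stable policy of gain $c\kappa^2$ is NP-hard (Theorem 6.1).

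The main construction explains each factor of $G$. A delay line of length $1/\gamma$ accumulates noise into a signal of amplitude $\sqrt{\omega/\gamma}$. A policy of gain $\kappa$ can write this signal into spare state coordinates and read it back later, amplifying it by $\kappa$ both times. We make it NP-hard to decide what should be stored. A learner that cannot decide must work from a faint copy of the signal, and must then supply the whole factor $G$ in one step.

### 1.1 Related Work

Later work on this model has mostly concerned the regret. Agarwal et al. (2019a) allow adversarial noise. Agarwal et al. (2019b) and Simchowitz (2020) obtain polylogarithmic regret for strongly convex costs. These algorithms keep past disturbances in an internal memory. Our online lower bound concerns linear feedback from the current state, the form used by both algorithms of Cohen et al., and does not apply to controllers with memory.

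The closest online hardness result we know is due to Minasyan et al. (2021). They show that optimizing over state feedback is NP-hard for time-varying dynamics, which excludes efficient learners that are proper and convergent. Our system is time-invariant, the learner need be neither proper nor convergent, and we determine how improper it must be.

Blondel and Tsitsiklis (1997) proved that stabilization is NP-hard when each entry of $K$ is confined to its own interval. Gillis and Sharma (2022) discuss numerical methods for minimizing the norm of a stabilizing feedback. Static *output* feedback stabilization was recently proved NP-hard by Löfberg (2026), Ahmadi et al. (2026), Barkai and Shames (2026) and Liu (2026). Like Ahmadi et al., Section 6 passes from 3SAT through simultaneous stabilization to a single plant, and we claim no novelty for that route. What it adds is a tight gap for full state feedback.

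The use of an expander to constrain almost-commuting matrices, in Section 4, is borrowed from the theory of quantum expanders (e.g., Harrow, 2008).

## 2 Background

### 2.1 Linear Quadratic Control

The state $x_t\in\mathbb R^d$ and control $u_t\in\mathbb R^k$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_0=0,$$
with independent $w_t\sim\mathcal N(0,W)$. After rescaling $x$ and $u$ by a common factor, we assume $I\preceq W\preceq\omega I$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $X\bullet Y=\operatorname{Tr}(X^\top Y)$. Constants in $O(\cdot)$ are absolute.

A policy $K$ is *stable* if $A+BK$ has spectral radius below one.

**Definition 2.1** (Cohen et al., 2018). A policy $K$ is *$(\kappa,\gamma)$-strongly stable* if $\|K\|\le\kappa$ and some $H$ with $\|H\|\|H^{-1}\|\le\kappa$ satisfies $\|H^{-1}(A+BK)H\|\le1-\gamma$. We denote the set of these policies by $\mathcal K(\kappa,\gamma)$.

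For such a policy, $M=A+BK$ satisfies $\|M^t\|\le\kappa(1-\gamma)^t$. Its steady-state covariance $X=\sum_{t\ge0}M^tW(M^t)^\top$ therefore satisfies
$$X\preceq\chi I,\qquad KXK^\top\preceq G^2I,\qquad\text{where }\chi=\kappa^2\omega/\gamma.\tag{1}$$

### 2.2 Problem Setting

Positive definite matrices $Q_t,R_t$ of trace at most one are fixed in advance and revealed after round $t$. The cost of a controller is
$$J_T=\mathbb E\sum_{t=1}^T\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big).$$
Its regret is $J_T-\inf_{K\in\mathcal K(\kappa,\gamma)}J_T(K)$, where the benchmark class is assumed nonempty.

A *feedback learner* knows $A,B,W,\kappa,\gamma,T$ and plays $u_t=K_tx_t+f_t$. The matrix $K_t$ and the offset $f_t$ depend only on past cost matrices and the learner's own randomness. The learner has *gain* $g$ if $\|K_t\|\le g$ always holds. It is *efficient* if it runs in time polynomial in $T$ and the input length.

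The lower bounds are in the Turing model, with rational data. In the upper bounds we follow Cohen et al. in counting convex optimization over an SDP feasible set as efficient and ignoring rounding.

## 3 SDP Relaxations with Small Gain

This section gives the two upper bounds that the rest of the paper matches.

### 3.1 The online problem

We take the relaxation of Cohen et al. and replace its trace bound by the spectral bounds (1):
$$\mathcal S=\Big\{\Sigma\succeq0:\ \Sigma_{xx}=(A\ \ B)\,\Sigma\,(A\ \ B)^\top+W,\quad \Sigma_{xx}\preceq\chi I,\quad\Sigma_{uu}\preceq G^2I\Big\}.$$
Start from any $\Sigma_1\in\mathcal S$. In round $t$, play $u_t=K_tx_t$ with $K_t=(\Sigma_t)_{ux}(\Sigma_t)_{xx}^{-1}$. Then let $\Sigma_{t+1}$ be the Frobenius projection of $\Sigma_t-\eta C_t$ onto $\mathcal S$, where $C_t=\operatorname{diag}(Q_t,R_t)$.

**Theorem 3.1.** Let $n=d+k$, $T\ge16G^2n$ and $\eta=G\sqrt{n/T}$. This learner has gain $G$ and regret $O(G^3\sqrt{nT})$.

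*Proof.* Put $X_t=(\Sigma_t)_{xx}$ and $M_t=A+BK_t$. As in Cohen et al. (2018, Theorem 4.2), taking a Schur complement gives
$$K_tX_tK_t^\top\preceq(\Sigma_t)_{uu},\qquad M_tX_tM_t^\top+W\preceq X_t.$$
Since $X_t\succeq I$, the first inequality yields $\|K_t\|\le G$.

Let $\widehat X_t$ be the actual state covariance, and let $\varrho=1/(1-2\eta)\le1+4\eta$. We claim that $\widehat X_t\preceq\varrho X_t$. This holds for $\widehat X_1=W$. As $\|X_{t+1}-X_t\|\le2\eta$, induction gives
$$\widehat X_{t+1}\preceq\varrho(X_t-W)+W\preceq\varrho X_{t+1}+2\eta\varrho I-(\varrho-1)I=\varrho X_{t+1}.$$
Since $C_t\bullet\Sigma_t\le2G^2$, the learner pays at most $\sum_tC_t\bullet\Sigma_t+8\eta G^2T$.

Fix $K\in\mathcal K(\kappa,\gamma)$. By (1), its joint steady-state covariance $\Sigma(K)$ lies in $\mathcal S$, a set of diameter at most $2G^2\sqrt n$. The online gradient descent bound (Zinkevich, 2003) gives
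$$\sum_tC_t\bullet(\Sigma_t-\Sigma(K))\le2G^4n/\eta+\eta T.$$
Under $K$, the state covariance at time $t$ is $X-M^tX(M^t)^\top$. Hence $\sum_tC_t\bullet\Sigma(K)-J_T(K)\le2\kappa^4\chi/\gamma\le2G^4$. Adding the three bounds proves the theorem. ∎

**Remark 3.2.** Without a time limit, gain $\kappa$ suffices for sublinear regret. Take a $1/T$-net of $\{\Sigma(K):K\in\mathcal K(\kappa,\gamma)\}$ with at most $(1+4G^2T)^{n^2}$ points. Run exponential weights on the steady-state costs, redrawing the policy every $\tau=\lceil T^{1/3}\rceil$ rounds. If $T$ is large enough that $\kappa(1-\gamma)^\tau\le1/2$, the state covariance is at most $2\chi I$ at the start of every block. Each block then has transient cost $O(G^4)$, and the regret is $\widetilde O(G^4nT^{2/3})$.

### 3.2 Finding a strongly stable policy

Here we combine the classical substitution $Y=KP$ (Boyd et al., 1994) with the secant bound behind the Kantorovich inequality.

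**Theorem 3.3.** If $\mathcal K(\kappa,\gamma)\neq\emptyset$, one SDP finds a policy in $\mathcal K(g,\gamma)$, where $g=(\kappa^2+1)/2$.

*Proof.* Consider the following constraints, which are semidefinite by Schur complements:
$$I\preceq P\preceq\kappa^2I,\qquad(AP+BY)P^{-1}(AP+BY)^\top\preceq(1-\gamma)^2P,\qquad Y^\top Y\preceq\kappa^2(2gP-\kappa^2I).$$
Given $K$ and $H$ as in Definition 2.1, scale $H$ so that $\|H^{-1}\|=1$. Then $P=HH^\top$ and $Y=KP$ are feasible. For the last constraint, note that $(P-I)(\kappa^2I-P)\succeq0$ gives $P^2\preceq2gP-\kappa^2I$.

Conversely, let $(P,Y)$ be feasible. Expanding $(gP-\kappa^2I)^2\succeq0$ shows that $Y^\top Y\preceq g^2P^2$. So $K=YP^{-1}$ has norm at most $g$. Since $\kappa\le g$, the matrix $H=P^{1/2}$ certifies $K\in\mathcal K(g,\gamma)$. ∎

## 4 A Hard Decomposition Problem

When $\kappa$ and $\gamma$ are fixed, benchmark policies forget their past in a bounded number of steps. We therefore need a hard problem that involves boundedly many matrices and tolerates a constant error. We use two known results.

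- **Gap coloring** (Feige et al., 2002, Proposition 15). For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic. We call these graphs *colorable* and *far*, respectively.
- **Selberg's expanders** (see Lubotzky, 1994, Section 4.4). Let $q$ be prime and let $\pi$ be an orthogonal representation of $SL_2(\mathbb F_q)$. Every vector $y$ is within $O(\max_s\|\pi(s)y-y\|)$ of its average over the group, where $s$ ranges over $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The first lemma encodes a graph in thirteen matrix equations. Its proof is in Appendix A.1.

**Lemma 4.1.** There are an absolute constant $\epsilon_1>0$ and a polynomial-time map from 5-regular graphs to $n\times n$ permutation matrices $U_{e,l}$, with $3\mid n$, for which the system
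$$\sum_{l=1}^3U_{e,l}XU_{e,l}^\top=I\qquad(e=1,\dots,13)\tag{2}$$
has the following properties.

(a) If the graph is colorable, an orthogonal projection of rank $n/3$ solves (2).

(b) If the graph is far, no $0\preceq X\preceq I$ satisfies $X^2=X$ and each equation of (2) up to Frobenius error $\epsilon_1\sqrt n$.

We next turn these equations into the problem of splitting a space into orthogonal pieces that lie in prescribed subspaces.

**Lemma 4.2.** Let $h=79$ and $L=2h$. There are an absolute constant $\epsilon>0$ and a polynomial-time map from 5-regular graphs to rational orthogonal projections $P_0,\dots,P_L$ on $\mathbb R^D$ and integers $r_0,\dots,r_L\ge0$ with sum $D$, such that $P_1=\dots=P_h=0$ and the following hold.

(a) If the graph is colorable, there are orthogonal projections $E_p$ of rank $r_p$ with $P_pE_p=E_p$ and $\sum_pE_p=I$.

(b) If the graph is far, no symmetric matrices $E_0,\dots,E_L$ satisfy
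$$\sum_pE_p=I,\qquad0\preceq E_0\preceq I,\qquad\|E_0^2-E_0\|_F\le\epsilon\sqrt D,\qquad\max_p\|(I-P_p)E_p\|_F\le\epsilon\sqrt D.$$

*Proof.* Take one copy of $\mathbb R^n$ for each of the 39 terms $o=(e,l)$ of (2), and one for each of the 13 equations $e$. Thus $D=52n$.

Let $\mathbf J$ be the $39\times39$ matrix with all entries $1/39$. On the term copies, define $P_0=\mathbf J\otimes I$ and $P_*=(I-\mathbf J)\otimes I$. For $o=(e,l)$, let $\iota_{o\pm}$ be the isometry that places $y/\sqrt2$ in copy $o$ and $\pm U_oy/\sqrt2$ in copy $e$. Put $P_{o\pm}=\iota_{o\pm}\iota_{o\pm}^\top$. List $P_*$ and the 78 projections $P_{o\pm}$ as $P_{h+1},\dots,P_L$.

For (a), take $X$ from Lemma 4.1(a) and set
$$E_0=\mathbf J\otimes(I-X),\qquad E_*=(I-\mathbf J)\otimes(I-X),\qquad E_{o\pm}=\iota_{o\pm}X\iota_{o\pm}^\top.$$
The sum $E_{o+}+E_{o-}$ is block diagonal, with blocks $X$ at $o$ and $U_oXU_o^\top$ at $e$. Hence all these projections sum to $I$. Their ranks are $2n/3$, $76n/3$ and $n/3$. We take these values as the $r_p$, with $r_1=\dots=r_h=0$.

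For (b), suppose such matrices exist, and write $\approx$ for equality up to Frobenius error $O(\epsilon\sqrt n)$. By symmetry, $E_p\approx P_pE_pP_p$, and we replace each $E_p$ by the latter matrix. Now $\sum_pE_p\approx I$. Moreover $E_{o\pm}=\iota_{o\pm}X_{o\pm}\iota_{o\pm}^\top$ for some $X_{o\pm}$, and $E_0=\mathbf J\otimes(I-X)$ with $0\preceq X\preceq I$ and $X^2\approx X$.

Put $X_o=(X_{o+}+X_{o-})/2$. Restricting $\sum_pE_p\approx I$ to the term copies gives
$$E_0+E_*\approx\bigoplus_o(I-X_o).$$
Multiplying on the right by $P_0$ removes $E_*$, and comparing blocks gives $X_o\approx X$ for every $o$. Restricting instead to copy $e$ gives $\sum_lU_{e,l}X_{(e,l)}U_{e,l}^\top\approx I$. So $X$ solves (2) approximately, which contradicts Lemma 4.1(b) for small $\epsilon$. ∎

## 5 Hardness of Online LQ Control

We can now state the main result. We have not tried to optimize its constants.

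**Theorem 5.1.** There are absolute constants $c,\kappa_0>0$ with the following property. Fix any rational $\kappa\ge\kappa_0$, $0<\gamma\le1/2$ and $\omega\ge1$, and any $\alpha>0$. Suppose an efficient feedback learner has gain $c\kappa^2\sqrt{\omega/\gamma}$ and regret at most $\mathrm{poly}(\text{input length})\cdot T^{1-\alpha}$. Then $\mathsf{NP}=\mathsf{RP}$.

This remains true if the costs are constant and given in advance, and $K=0$ belongs to $\mathcal K(\kappa,\gamma)$.

### 5.1 The system

Take an instance from Lemma 4.2, and put
$$r=\sum_pp\,r_p,\qquad\Lambda=LD-r,\qquad N=\lfloor\gamma^{-1/2}\rfloor^2,\qquad\omega_0=\lfloor\sqrt\omega\rfloor^2,\qquad a=\sqrt{N\omega_0}.$$
Then $0\le\Lambda\le LD$, and $a$ is an integer with $a\ge\frac14\sqrt{\omega/\gamma}$. Two further parameters $\theta\ge\beta\ge1$ are chosen below.

The control is $u=(u^s,u^v)\in\mathbb R^r\times\mathbb R^{LD}$. Write
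$$v_t=(v_t^1,\dots,v_t^L)=u_t^v/(\theta^2a),\qquad v_t^p\in\mathbb R^D.$$
The state $x=(b,s,y)$ has three parts. The covariance $W$ is diagonal, equal to $\omega_0$ on $b$ and to $1$ elsewhere.

- The *delay line* $b=(b^1,\dots,b^N)$, with $b^i\in\mathbb R^D$, obeys $b^1_{t+1}=\text{noise}$ and $b^{i+1}_{t+1}=b^i_t+\text{noise}$. Its normalized output is $z_t=b^N_t/a$.
- The *scratch register* $s\in\mathbb R^r$ obeys $s_{t+1}=u^s_t+\text{noise}$.
- The *record* $y$ consists of two shift registers, of lengths $L+1$ and $2$, fed by $\beta z_t$ and $\beta v_t$. Thus
$$y_t=\beta\,(z_{t-1},\dots,z_{t-L-1},v_{t-1},v_{t-2})+\nu_t,$$
where $\nu_t$ is the noise accumulated inside the record.

Variables with negative time indices are zero. Each noise term in the delay line contributes to exactly one output. Hence the vectors $z_\tau$ with $\tau\ge N$ are independent standard Gaussians, and $b_t$ is independent of all $z_\tau$ with $\tau<t$.

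With the conventions $v_t^0=z_t$ and $v_t^{L+1}=0$, define
$$\ell_t=\sum_{p=1}^L\|v_t^p-z_{t-p}\|^2+\sum_{p=0}^L\big\|(I-P_p)(v_{t-1}^p-v_t^{p+1})\big\|^2.\tag{3}$$
Let $Q_0\succeq0$ be the matrix for which $x_{t+1}^\top Q_0x_{t+1}$ is the expression (3) evaluated on the noisy values stored in $y_{t+1}/\beta$.

The first sum in (3) asks the controller to reproduce the last $L$ outputs of the delay line. The scratch register is too small to hold them all. The second sum asks that whatever is forgotten at age $p$ lie in the range of $P_p$.

### 5.2 Analysis

A decomposition gives a cheap policy in the benchmark class. The proof is in Appendix A.2.

**Lemma 5.2.** Suppose $\kappa\ge4(4\beta)^{L+2}\theta$. Then $0\in\mathcal K(\kappa,\gamma)$. If the graph is colorable, some $K^\star\in\mathcal K(\kappa,\gamma)$ satisfies $\mathbb E[x_t^\top Q_0x_t]\le\Lambda+O(D/\beta^2)$ for all $t$.

Conversely, any cheap sequence of feedback matrices with small gain yields an approximate decomposition.

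**Lemma 5.3.** There is an absolute rational constant $\delta\in(0,1)$ with the following property. Suppose the graph is far and $T\ge L(N+L)/\delta$. Let $u_t=K_tx_t$ for deterministic matrices with $\|K_t\|\le\delta\theta^2a/\beta$. Then
$$\sum_{t=1}^T\mathbb E[x_t^\top Q_0x_t]>(\Lambda+\delta D)T.$$

*Proof.* Suppose the inequality fails. The implied constants below do not depend on $\delta,\beta,\theta$ or $a$.

*Step 1: responses to the delay line.* For a random vector $f$ and $j\ge N$, write $[f]_j=\mathbb E[fz_j^\top]$. Let $\widehat\ell_t$ be the expectation of (3) after every vector $f$ in it is replaced by its orthogonal projection $\sum_j[f]_jz_j$. Since $[\nu_{t+1}]_j=0$, Bessel's inequality gives
$$\widehat\ell_t\le\mathbb E[x_{t+1}^\top Q_0x_{t+1}].$$

Put $n_t=\beta^{-2}\sum_j\|[y_t]_j\|_F^2$. The first sum in (3) gives $\sum_j\|[v_t]_j\|_F^2\le2LD+2\widehat\ell_t$. Therefore $n_t=O(D+\widehat\ell_{t-1}+\widehat\ell_{t-2})$, and $\sum_{t<T}n_t=O(DT)$.

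For $t\ge N+L$, define the $LD\times LD$ matrix $\Phi_t=([v_t]_{t-1}\ \cdots\ [v_t]_{t-L})$. Then $\widehat\ell_t=\|\Phi_t-I\|_F^2+e_t$, where
$$e_t=\sum_{j\notin[t-L,t-1]}\|[v_t]_j\|_F^2+\sum_{p,j}\big\|(I-P_p)\big([v_{t-1}^p]_j-[v_t^{p+1}]_j\big)\big\|_F^2.$$

*Step 2: the response is almost a projection.* Let $\Pi_t$ be the orthogonal projection onto the range of the block of $K_t$ that maps $s$ to $u^v$. Its rank is at most $r$.

For $j<t$ we have $[b_t]_j=0$. So only the record contributes to $(I-\Pi_t)[v_t]_j$, and
$$\|(I-\Pi_t)\Phi_t\|_F\le\frac{\|K_t\|\,\beta}{\theta^2a}\sqrt{n_t}\le\delta\sqrt{n_t}.$$
It follows that
$$\begin{aligned}\|\Phi_t-I\|_F^2&=\|\Phi_t-\Pi_t\|_F^2+\|I-\Pi_t\|_F^2-2\operatorname{Tr}\big((I-\Pi_t)\Phi_t\big)\\&\ge\|\Phi_t-\Pi_t\|_F^2+\Lambda-\delta(LD+n_t).\end{aligned}$$
Summing over $N+L\le t<T$ gives
$$\sum_t\big(\|\Phi_t-\Pi_t\|_F^2+e_t\big)\le\delta DT+\Lambda(N+L)+O(\delta DT)=O(\delta DT).$$
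This range contains $\Omega(T)$ disjoint intervals of $L+2$ rounds. On one of them, say $[\tau,\tau+L+1]$, every summand is $O(\delta D)$.

Write $\approx$ for equality up to Frobenius error $O(\sqrt{\delta D})$. For all $t$ in this interval, all $p$ and all $j\ge N$, we obtain:

1. $\Phi_t\approx\Pi_t$.
2. $[v_t]_j\approx0$ unless $t-L\le j\le t-1$.
3. $(I-P_p)\big([v_{t-1}^p]_j-[v_t^{p+1}]_j\big)\approx0$.

*Step 3: extracting a decomposition.* For $1\le p\le L$, let $F_p$ be the $p$-th diagonal $D\times D$ block of $\Pi_{\tau+p}$. Set $F_0=I$, $F_{L+1}=0$ and $E_p=F_p-F_{p+1}$. The $E_p$ are symmetric and sum to $I$, and $0\preceq E_0\preceq I$.

By property 1 and our conventions, $F_p\approx[v^p_{\tau+p}]_\tau$ for $0\le p\le L+1$. Property 3 then gives $(I-P_p)E_p\approx0$.

It remains to show $E_0^2\approx E_0$. Write $\Pi=\Pi_{\tau+1}$. Since $\Pi$ is a projection,
$$E_0-E_0^2=F_1-F_1^2=\sum_{p=2}^L\Pi_{1p}\Pi_{p1}.$$
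All blocks have spectral norm at most one, so it suffices to show that one factor in each product is $\approx0$. This is the purpose of the condition $P_1=\dots=P_h=0$. For $2\le p\le h$, properties 1, 3 and 2 give
$$\Pi_{p1}\approx[v^p_{\tau+1}]_\tau\approx[v^{p-1}_\tau]_\tau\approx0.$$
For $p>h$, put $j=\tau+1-p$ and apply property 3 repeatedly:
$$\Pi_{1p}\approx[v^1_{\tau+1}]_j\approx[v^2_{\tau+2}]_j\approx\dots\approx[v^{h+1}_{\tau+1+h}]_j\approx0.$$
The last step is property 2, since $\tau+1+h-j=h+p>L$.

For a small enough absolute constant $\delta$, the matrices $E_p$ contradict Lemma 4.2(b). ∎

*Proof of Theorem 5.1.* Fix $\delta$ from Lemma 5.3. Choose an absolute integer $\beta$ for which the error term in Lemma 5.2 is at most $\delta D/4$. Set
$$C=4(4\beta)^{L+2},\qquad\theta=\kappa/C,\qquad c=\delta/(4\beta C^2),\qquad\kappa_0=1/c.$$
Then $\theta\ge\beta$ and $\kappa\le cG\le\delta\theta^2a/\beta$.

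Use the constant positive definite costs $Q=Q_0+\lambda I$ and $R=\lambda I$, with $\lambda=\delta D/(4(d+k)G^2)$. Their traces are $O(D)$, so a common factor $O(D)$ normalizes them. We keep the unnormalized units. If the graph is colorable, Lemma 5.2 and (1) give
$$J_T(K^\star)\le(\Lambda+\delta D/2)T.$$

Choose a polynomially large $T\ge L(N+L)/\delta$ for which the learner's regret bound is at most $\delta DT/4$. Run the learner to obtain $K_1,\dots,K_T$. Let $J$ be the expected cost of playing this sequence without offsets. The covariance recursion computes $J$ exactly in polynomial time. Given the learner's randomness, offsets change only the means of the states and controls, so removing them cannot increase the cost.

Accept if $J\le(\Lambda+\delta D)T$. By Lemma 5.3, a far graph is never accepted. For a colorable graph, $\mathbb EJ\le(\Lambda+3\delta D/4)T$. Markov's inequality then gives acceptance probability at least $\delta/(4L+4)$, which is a positive constant. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

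## 6 Hardness of Strong Stability

We now remove the costs and show that Theorem 3.3 is optimal up to a constant factor.

**Theorem 6.1.** There are absolute constants $c,\kappa_0>0$ such that, for every rational $\kappa\ge\kappa_0$, it is NP-hard to distinguish the following cases, given $(A,B,\gamma)$:

- some policy is $(\kappa,\gamma)$-strongly stable;
- no policy with $\|K\|\le c\kappa^2$ is stable.

The reduction also runs in time polynomial in the bit length of $\kappa$, and the dimensions do not depend on $\kappa$.

Two consequences follow. First, fix any rational $\gamma'\in(0,1)$ and multiply $A$ and $B$ by $(1-\gamma')/(1-\gamma)$. This shows that distinguishing $\mathcal K(\kappa,\gamma')\ne\emptyset$ from $\mathcal K(c\kappa^2,\gamma')=\emptyset$ is NP-hard with both parameters fixed. Second, taking $\kappa$ exponentially large shows that the least norm of a stabilizing state feedback is NP-hard to approximate within a factor $2^{\mathrm{poly}(d)}$.

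*Proof.* We reduce from 3SAT with three distinct variables per clause and five occurrences per variable, which is NP-hard (Feige, 1998). A matrix is *Hurwitz* if all its eigenvalues have negative real part. The first lemma, proved in Appendix A.3, encodes the formula in small stability tests.

**Lemma 6.2.** There is an absolute constant $\delta_0>0$ with the following property. From a formula with $n$ variables, one can compute in polynomial time rational maps
$$T_j(Z)=A_j+B_jZC_j,\qquad Z\in\mathbb R^{2n\times2n},\quad j=1,\dots,m,$$
whose values are $1\times1$ or $2\times2$ matrices. The block diagonal matrix $A_0=\bigoplus_jA_j$, the vertical stack $B_0$ of the $B_j$, and $C_0=(C_1\cdots C_m)$ have norm $O(1)$. Moreover:

(a) If the formula is satisfiable, there is $Z$ with $\|Z\|=1$ for which every $T_j(Z)$ belongs to a fixed finite set of Hurwitz matrices.

(b) If $T_j(Z)+\Delta_j$ is Hurwitz for all $j$, for some real $Z$ and complex $\Delta_j$ with $\|\Delta_j\|\le\delta_0$, then the formula is satisfiable.

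We run the tests at different frequencies in one system. They decouple by a standard averaging argument, proved in Appendix A.4.

**Lemma 6.3.** Let $\Omega$ be unitary, with distinct eigenvalues at least $s$ apart, and let $M=\Omega(I+\mu\Gamma)$ with $\mu>0$. Let $\Gamma_\zeta$ be the compression of $\Gamma$ to the $\zeta$-eigenspace of $\Omega$, and let $\bar\Gamma=\bigoplus_\zeta\Gamma_\zeta$.

(a) If $4\mu\|\Gamma\|\le s$, then for each $\zeta$ there is $\Delta$ with $\|\Delta\|\le4\mu\|\Gamma\|^2/s$ such that every eigenvalue of $\zeta(I+\mu(\Gamma_\zeta+\Delta))$ is an eigenvalue of $M$.

(b) If $2\mu\|\Gamma\|_F\le s$, then some $S$ with $\|S-I\|\le1/2$ satisfies
$$\|S^{-1}MS-\Omega(I+\mu\bar\Gamma)\|\le4\mu^2\|\Gamma\|\|\Gamma\|_F/s.$$
If $\Omega$ and $\Gamma$ are real, $S$ can be taken real.

*The system.* Let $\theta\ge1$ and $\mu=c_1/(m^3\theta^2)$, where $c_1$ is a small absolute constant. Give test $j$ a complex vector $\xi_j$ of matching size, and regard $\xi=(\xi_j)_j$ as a real vector. Let $\Omega$ multiply $\xi_j$ by $\zeta_j=(j+\mathrm i)/(j-\mathrm i)$. This is a rational orthogonal map, and its eigenvalues $\zeta_{\pm1},\dots,\zeta_{\pm m}$ are at least $m^{-2}$ apart.

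The state is $(\xi,y)$, with $y,u\in\mathbb R^{2n}$, and $(A,B)$ is defined by
$$\xi_{t+1}=\Omega\big(\xi_t+\mu A_0\xi_t+2\mu\theta^{-2}B_0u_t\big),\qquad y_{t+1}=\theta C_0\operatorname{Re}\xi_{t+1}.$$
Write a policy as $u=K'\xi+\theta Zy$. The subspace $y=\theta C_0\operatorname{Re}\xi$ is invariant. On it the closed loop acts as $M=\Omega(I+\mu\Gamma)$, where
$$\Gamma\xi=A_0\xi+B_0ZC_0(\xi+\bar\xi)+2\theta^{-2}B_0K'\xi.$$
The unitary coordinates $(\xi,\bar\xi)/\sqrt2$ diagonalize $\Omega$. In these coordinates we see that
$$\|\Gamma_{\zeta_j}-T_j(Z)\|=O(\|K'\|/\theta^2).\tag{4}$$

*A stable policy of small gain gives an assignment.* Suppose $K$ is stable and $\|K\|\le c_1\theta^2$. Then $\|\Gamma\|=O(\theta)$. By (4) and Lemma 6.3(a), there are $\Delta_j$ of norm $O(c_1)$ such that every eigenvalue $\lambda$ of $T_j(Z)+\Delta_j$ satisfies $|1+\mu\lambda|<1$. Hence $\operatorname{Re}\lambda<0$. For small $c_1$, Lemma 6.2(b) shows that the formula is satisfiable.

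*An assignment gives a strongly stable policy.* Take $K'=0$ and $Z$ from Lemma 6.2(a). Then $\|K\|=\theta$, $\|\Gamma\|=O(1)$, and $\bar\Gamma\xi=(T_j(Z)\xi_j)_j$.

The $T_j(Z)$ come from a fixed finite set. Lyapunov's theorem therefore gives real $H_j$ with $\|H_j\|,\|H_j^{-1}\|=O(1)$ and
$$\|H_j^{-1}(I+\mu T_j(Z))H_j\|\le1-3c_2\mu$$
for all small $\mu$, where $c_2>0$ is an absolute rational constant. The matrix $H=\bigoplus_jH_j$ commutes with $\Omega$. By Lemma 6.3(b), for small $c_1$,
$$\|(SH)^{-1}M(SH)\|\le1-3c_2\mu+O(\mu^2m^{5/2})\le1-2c_2\mu.$$

On the whole state space, use the coordinates $\xi$ and $\psi=y/\theta-C_0\operatorname{Re}\xi$. The closed loop becomes
$$(\xi,\psi)\mapsto(M\xi+2\mu\Omega B_0Z\psi,\ 0).$$
After conjugating the $\xi$ block by $SH$, its squared norm is at most $(1-2c_2\mu)^2+O(\mu^2)\le(1-c_2\mu)^2$. The combined change of coordinates has condition number $O(\theta)$. So the policy is $(C'\theta,c_2\mu)$-strongly stable for an absolute integer $C'$.

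Taking $\theta=\kappa/C'$, $\gamma=c_2\mu$, $c=c_1/C'^2$ and $\kappa_0=1/c$ proves the theorem. ∎

## A Technical Proofs

### A.1 Proof of Lemma 4.1

*Boolean equations.* Complete every edge to a triangle by adding a new vertex. Greedily split the original edges into nine matchings. Consider the $n_0$ pairs $(v,c)$, where $v$ is an old or new vertex and $c\in\mathbb Z_3$. Note that $n_0$ is at most five times the number of original edges.

Let $\sigma_0(v,c)=(v,c+1)$. For $1\le j\le9$, let $\sigma_j$ rotate the vertices of each triangle of matching $j$ while keeping $c$ fixed, and agree with $\sigma_0$ on all other vertices. All orbits of these permutations have size three.

Given $x\in\{0,1\}^{n_0}$, say that an orbit *fails* if it does not contain exactly one 1. A proper coloring extends to the new vertices, and its indicator vector has no failing orbit.

Conversely, given $x$, color each vertex $v$ by the unique $c$ with $x_{v,c}=1$, or arbitrarily if there is no unique such $c$. An edge can be monochromatic only if an orbit of an endpoint or of its triangle fails. So each failing orbit accounts for at most five monochromatic edges.

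*Matrix equations.* Choose a polynomially bounded prime $q\ge\max\{n_0,\epsilon_1^{-2}\}$. Put $m=q+1$ and $n=n_0m$, and let $S_j=\sigma_j\otimes I_m$.

The group $SL_2(\mathbb F_q)$ acts on the $m$ points of the projective line, and hence on the second factor of $\mathbb R^{n_0}\otimes\mathbb R^m$. Let $V_1,V_2$ be the permutation matrices of its two generators. Let $V_3=\bigoplus_{i=1}^{n_0}Z^i$, where $Z$ is the matrix of an $m$-cycle. The system (2) is
$$\begin{aligned}X+S_jXS_j^{-1}+S_j^2XS_j^{-2}&=I&&(j=0,\dots,9),\\V_iXV_i^{-1}+S_0XS_0^{-1}+S_0^2XS_0^{-2}&=I&&(i=1,2,3).\end{aligned}$$
If $x$ has no failing orbit, then $X=\operatorname{diag}(x)\otimes I_m$ is a solution of rank $n/3$. This proves (a).

For (b), let $X$ be an approximate solution, and write $\approx$ for equality up to Frobenius error $O(\epsilon_1\sqrt n)$. Subtracting the equation with $j=0$ from the last three gives $V_iXV_i^{-1}\approx X$.

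Apply Selberg's bound to the conjugation action. It shows that $X\approx\bar X$, where $\bar X$ is the group average of $X$. The action on the projective line is doubly transitive, so
$$\bar X=Y\otimes(I-\mathbf J_m)+Y'\otimes\mathbf J_m,$$
where $\mathbf J_m$ has all entries $1/m$ and $0\preceq Y,Y'\preceq I$. Since $\|Y-Y'\|_F\le\sqrt{n_0}\le\epsilon_1\sqrt n$, we get $X\approx Y\otimes I$.

For $i\ne j$, the permutation $Z^{i-j}$ has no fixed point. Hence
$$\|V_3(Y\otimes I)V_3^{-1}-Y\otimes I\|_F^2=2m\sum_{i\ne j}Y_{ij}^2.$$
It follows that $X\approx\operatorname{diag}(y)\otimes I$ with $y_i=Y_{ii}\in[0,1]$. Both matrices are contractions, so their squares are also close. The distance from $y_i$ to $\{0,1\}$ is at most $2y_i(1-y_i)$. Thus $X^2\approx X$ gives $X\approx\operatorname{diag}(x)\otimes I$ for a Boolean vector $x$.

Substitute this matrix into the first ten equations. Each failing orbit contributes at least $m$ to the squared error, so only $O(\epsilon_1^2n_0)$ orbits fail. For small $\epsilon_1$, the graph is therefore not far. ∎

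### A.2 Proof of Lemma 5.2

*The policy.* Take the projections $E_p$ of Lemma 4.2(a). They sum to $I$, so their ranges are mutually orthogonal. The projections $F_p=E_p+\dots+E_L$ are therefore nested, and $\sum_{p=1}^L\operatorname{rank}F_p=r$.

Write $F_p=O_pO_p^\top$, where $O_p$ has orthonormal columns. Split $s$ and $u^s$ into $L$ blocks of sizes $\operatorname{rank}F_p$, and define $K^\star$ by
$$u^{s,1}=\theta O_1^\top b^N,\qquad u^{s,p+1}=O_{p+1}^\top O_ps^p,\qquad u^{v,p}=\theta O_ps^p.$$
Then $\|K^\star\|\le\theta+1\le\kappa$.

*Cost.* First ignore the noise in $s$ and $y$. Since $O_{p+1}^\top F_p=O_{p+1}^\top$, induction gives $s_t^p=\theta aO_p^\top z_{t-p}$, and hence $v_t^p=F_pz_{t-p}$. In steady state, the first sum in (3) has expectation $LD-r=\Lambda$. The second sum vanishes, because $v_{t-1}^p-v_t^{p+1}=E_pz_{t-1-p}$.

The ignored noise is centered and independent of the delay line. It adds variance $O(\beta^{-2}+(\theta a)^{-2})=O(\beta^{-2})$ to each of the $O(D)$ coordinates of $y/\beta$. The quadratic form (3) has norm $O(1)$, so the steady-state cost is $\Lambda+O(D/\beta^2)$. Starting from $x_0=0$, the covariances increase to their steady state, so the bound holds in every round.

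*Strong stability.* Use $s/\theta$ as a coordinate in place of $s$, and assign depths as follows.

| Register | Depth |
|---|---|
| $b^i$ | $i$ |
| $s^p$ | $N+p$ |
| record of $z_{t-j}$ | $N+j$ |
| record of $v^p_{t-j}$ | $N+p+j$ |

The largest depth is $N+L+2$. The closed loop maps depth $i$ into depth $i+1$. This map has norm at most $1$ for $i<N$. For $i\ge N$ its norm is at most $2\beta$, since each register is fed by one register, feeds at most two, and each link has norm at most $\beta$.

Multiply the coordinates of depth $i$ by $(1-\gamma)^i(2\beta)^{-\max\{i-N,0\}}$. The closed loop now has norm at most $1-\gamma$. Since $N\le1/\gamma$ and $\gamma\le1/2$, the total change of coordinates has condition number at most
$$\theta\,(1-\gamma)^{-(N+L+2)}(2\beta)^{L+2}\le4(4\beta)^{L+2}\theta\le\kappa.$$
The block sizes depend only on the integers $r_p$, so the same scaling is defined for every graph. It also certifies $0\in\mathcal K(\kappa,\gamma)$. ∎

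### A.3 Proof of Lemma 6.2

Index the rows and columns of $Z$ by two symbols $i,i'$ for each variable $i$. Consider the linear conditions
$$Z_{ii}=Z_{i'i'}=0,\qquad(e_i+e_{i'})^\top Z(e_i+e_{i'})=0,\qquad Z_{il'}=0\ \text{ for distinct $i,l$ sharing a clause}.$$
For each clause, with variables $i$ carrying signs $\sigma_i=\pm1$, add the condition
$$\Big(\sum_i\sigma_ie_i\Big)^\top Z\Big(\sum_ie_{i'}\Big)\ge-1.$$
Write each condition as one or two inequalities $f^\top Zg\le b$. Give each inequality the scalar test $f^\top Zg-b-\delta_0$. For each variable, add the test
$$\begin{pmatrix}1/2&0\\0&-1\end{pmatrix}+\begin{pmatrix}Z_{ii}&Z_{ii'}\\Z_{i'i}&Z_{i'i'}\end{pmatrix}.$$
The matrices $A_0,B_0,C_0$ have bounded entries and $O(1)$ nonzero entries in every row and column. Their norms are therefore $O(1)$.

For (a), let $z\in\{\pm1\}^n$ be a satisfying assignment. Set $Z_{ii'}=-Z_{i'i}=z_i$, and set all other entries to zero. Each scalar test takes a value in $\{-\delta_0,-2-\delta_0,-4-\delta_0\}$. The test of variable $i$ equals $\Theta(z_i)$, where
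$$\Theta(z)=\begin{pmatrix}1/2&z\\-z&-1\end{pmatrix}.$$
This matrix has trace $-1/2$ and determinant $z^2-1/2$, so it is Hurwitz for $z=\pm1$.

For (b), the scalar tests show that every linear condition holds up to error $2\delta_0$. Put $z_i=Z_{ii'}$. The perturbed test of variable $i$ is then within $9\delta_0$ of $\Theta(z_i)$.

For $|z|\le1/2$, the matrix $\Theta(z)$ has negative determinant and hence a positive eigenvalue. These matrices form a compact set. So for a small enough absolute rational $\delta_0\le1/28$, no complex matrix within $9\delta_0$ of one of them is Hurwitz. Thus $|z_i|>1/2$ for every $i$.

Every clause satisfies $\sum_i\sigma_iz_i\ge-1-14\delta_0\ge-3/2$, so its three terms cannot all be negative. The signs of the $z_i$ therefore satisfy the formula. ∎

### A.4 Proof of Lemma 6.3

For (a), write $\Omega=\operatorname{diag}(\zeta I,\Omega')$ and partition $\Gamma$ accordingly, so that $\Gamma_{11}=\Gamma_\zeta$. The range of $\binom IY$ is invariant under $M$ exactly when
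$$Y=\mu(\zeta I-\Omega')^{-1}\big[\Omega'(\Gamma_{21}+\Gamma_{22}Y)-\zeta Y(\Gamma_{11}+\Gamma_{12}Y)\big].$$
For $\|Y\|\le1$, the right side has norm at most $4\mu\|\Gamma\|/s\le1$. Brouwer's theorem gives a solution, and that solution has $\|Y\|\le4\mu\|\Gamma\|/s$. On this invariant subspace, $M$ acts as $\zeta(I+\mu(\Gamma_{11}+\Gamma_{12}Y))$. Take $\Delta=\Gamma_{12}Y$.

For (b), note that $\Gamma-\bar\Gamma$ has zero diagonal blocks. We can therefore solve
$$Y\Omega-\Omega Y=\Omega(\Gamma-\bar\Gamma)$$
entrywise in an orthonormal eigenbasis of $\Omega$, with $\|Y\|_F\le\|\Gamma\|_F/s$. If $\Omega$ and $\Gamma$ are real, then so is $\bar\Gamma$, and we may replace $Y$ by its real part.

Put $S=I+\mu Y$, so that $\|S-I\|\le1/2$. The first-order terms cancel, leaving
$$MS-S\,\Omega(I+\mu\bar\Gamma)=\mu^2(\Omega\Gamma Y-Y\Omega\bar\Gamma).$$
The claim follows from $\|\bar\Gamma\|\le\|\Gamma\|$ and $\|S^{-1}\|\le2$. ∎
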